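\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Exact Asymptotic Minimaxity of Global-Local Shrinkage for Normal Means under Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem of \citet{QG} that posterior means under global-local priors attain the exact asymptotic minimax error for sparse multivariate normal means. We give a short, self-contained proof. The usual concentration inequalities for the shrinkage factor are replaced by two applications of Jensen's inequality, one for the non-zero means and one for the zero means. The proof covers every tail index $0<a\le 2$, and we show that the conclusion is false for $a>2$. The result for the Exponential-Inverse-Gamma prior follows as a special case.
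\end{abstract}

\section{Introduction}\label{sec:intro}

The benchmark for estimating sparse normal means goes back to \citet{DJHS}. If at most $q_n=o(n)$ of $n$ means are non-zero, the minimax squared error is asymptotic to $2q_n\log(n/q_n)$. A natural Bayesian question is whether continuous shrinkage priors, such as the horseshoe of \citet{CPS}, reach this benchmark.

The correct rate for the horseshoe was obtained by \citet{PKV}, and the correct constant, for a class of global-local priors, by \citet{GC}. \citet{QG} carried the exact constant over to vector-valued means, and their theorem is our subject. More recently, \citet{Han} has derived higher-order risk expansions for scalar means under smooth local priors with tail index below $2$, and \citet{Wak} has obtained the exact constant when the global parameter is learned from the data.

The proof of \citet{QG}, which develops that of \citet{GC}, rests on three concentration inequalities for the shrinkage factor $\kappa$. They bound the posterior expectations of $1-\kappa$, of $\kappa 1_{[\kappa>\xi]}$ and of $\kappa 1_{[\kappa\le\xi]}$, each by its own analysis of a ratio of integrals. The bounds are then combined over several regions of the sample space, and the constant $2$ emerges from a limit in the auxiliary parameters. \citet{BG} use the same three-lemma scheme for unknown variances.

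We need none of these inequalities, and we never split the posterior. For the non-zero means, an exponential moment of $\kappa$ is exactly a ratio of two values of the marginal density. Jensen's inequality bounds the shrinkage by the logarithm of this ratio, so crude bounds on the marginal density give the sharp constant. For the zero means, the null density is at most a constant times the marginal density. Under the latter, a posterior expectation averages to a prior expectation, and only a moment of the prior remains to be bounded.

Some ingredients have precedents. \citet[Lemma A.1]{JZ} apply Jensen's inequality to an exponential posterior moment to bound the score of a normal location mixture, and a version with a free exponent appears in the supplement of \citet{Chen}. Those bounds grow with the observation. Here we keep the ratio of marginal densities, in which the polynomial tails cancel, and obtain a uniform bound. Deducing a risk bound from uniformly bounded shrinkage and small risk at zero is familiar from \citet{JS}. For the minimax lower bound we use the standard independent-blocks prior \citep[Chapter 8]{Joh}, and we include the argument so that no result needs to be quoted.

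Section \ref{sec:error} states the minimax error, and Section \ref{sec:est} states the results for global-local priors. Section \ref{sec:final} contains closing comments. The two lemmas are proved in Appendix \ref{app:lemmas} and the theorems in Appendix \ref{app:proofs}. Numbered references to \citet{QG} are to the arXiv version of October 2023.

\section{Point Estimation of Multivariate Normal Means}

\subsection{The Minimax Error over Nearly-Black Means}\label{sec:error}

Let $\bX_i\sim N_k(\bt_i,\bS)$, $i=1,\dots,n$, be independent, where $k$ is fixed and $\bS$ is known and positive definite. Loss is measured by $\norm{\bx}_\Sigma^2=\bx^T\bS^{-1}\bx$. Given integers $1\le q_n=o(n)$, let $L_0[q_n]$ be the set of configurations $\{\bt_{0i}\}_{i=1}^n$ in which at most $q_n$ vectors are non-zero. The following is Theorem 1 of \citet{QG}; the case $k=1$ is due to \citet{DJHS}.

\begin{theorem}\label{thm:minimax}
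As $n\to\infty$,
\[
\inf_{\{\hbt_i\}}\ \sup_{L_0[q_n]}\ \sum_{i=1}^n E_{\{\bt_{0i}\}}\norm{\hbt_i-\bt_{0i}}_\Sigma^2
=2q_n\log(n/q_n)\,(1+o(1)),
\]
where the infimum is over all estimators based on $\bX_1,\dots,\bX_n$.
\end{theorem}

\subsection{Minimax Estimation under Global-Local Priors}\label{sec:est}

Independently for $i=1,\dots,n$, let
\begin{itemize}
\item[(i)] $\bX_i\mid\bt_i\sim N_k(\bt_i,\bS)$;
\item[(ii)] $\bt_i\mid\lambda_i^2\sim N_k(\bz,\lambda_i^2\tau_n\bS)$, with a tuning parameter $\tau_n\in(0,1)$;
\item[(iii)] $\lambda_i^2$ have the probability density $\pi(u)=Ku^{-a-1}L(u)$, $u>0$, with $a>0$.
\end{itemize}
Our only assumption on $L$ is the following.
\begin{itemize}
\item[(A)] There are constants $m,M,u_0>0$ such that $L(u)\le M$ for all $u>0$ and $L(u)\ge m$ for all $u\ge u_0$.
\end{itemize}

\begin{remark}
\citet{QG} take $L$ to be slowly varying and non-decreasing, with $0<m\le L\le M$. Their lower bound has to be read as a condition away from the origin, as in \citet{GC}. If it held for all $u>0$, neither the prior nor the posterior of $\lambda_i^2$ would be integrable at zero, and the horseshoe, with $a=1/2$ and $L(u)=u/(1+u)$, would be excluded. Every density (iii) with bounded non-decreasing $L$ satisfies (A). We use neither monotonicity nor slow variation.
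\end{remark}

With the shrinkage factor $\kappa_i=(1+\lambda_i^2\tau_n)^{-1}$, the posterior mean is
\[
\hbt_i=E(1-\kappa_i\mid\bX_i)\,\bX_i .
\]
As in \citet{QG}, for large $n$ we take
\begin{equation}\label{eq:tau}
\tau_n=(q_n/n)^{(1+\epsilon_n)/a},\qquad \epsilon_n=1/\log\log(n/q_n).
\end{equation}
The main result is their Theorem 2.

\begin{theorem}\label{thm:main}
Assume (i)--(iii), (A) and \eqref{eq:tau}. For every $a>0$,
\begin{equation}\label{eq:signal}
\limsup_{n\to\infty}\ \sup_{L_0[q_n]}
\frac{\sum_{i:\bt_{0i}\ne\bz}E_{\bt_{0i}}\norm{\hbt_i-\bt_{0i}}_\Sigma^2}{2q_n\log(n/q_n)}\le 1 .
\end{equation}
If $0<a\le2$, then also
\begin{equation}\label{eq:null}
\lim_{n\to\infty}\ \sup_{L_0[q_n]}
\frac{\sum_{i:\bt_{0i}=\bz}E_{\bz}\norm{\hbt_i}_\Sigma^2}{q_n\log(n/q_n)}=0
\end{equation}
and
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\ \sup_{L_0[q_n]}
\frac{\sum_{i=1}^nE_{\bt_{0i}}\norm{\hbt_i-\bt_{0i}}_\Sigma^2}{2q_n\log(n/q_n)}=1 .
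\end{equation}
\end{theorem}

The discussion in \citet{QG} singles out $0<a\le1$ for the exact constant, while their formal statement allows every $a>0$. The next result shows that Theorem \ref{thm:main} covers every case in which that statement is true.

\begin{theorem}\label{thm:sharp}
Assume (i)--(iii) and \eqref{eq:tau} with $a>2$. When all the true means are zero,
\[
\frac{\sum_{i=1}^nE_{\bz}\norm{\hbt_i}_\Sigma^2}{q_n\log(n/q_n)}\to\infty .
\]
Hence \eqref{eq:null} and \eqref{eq:exact} both fail.
\end{theorem}

\citet{QG} also study the Exponential-Inverse-Gamma prior. It takes $\bt_i\mid\lambda_i^2,\tau_i\sim N_k(\bz,\lambda_i^2\tau_i\bS)$, where the $\lambda_i^2$ and $\tau_i$ are all independent, with densities proportional to $e^{-\lambda_i^2/2}$ and $\tau_i^{-d-1}e^{-c_n/(2\tau_i)}$. Their Theorem 4, which treats $0<d<1$, needs no separate analysis.

\begin{corollary}\label{cor:eig}
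If $0<d\le2$ and $c_n=(q_n/n)^{(1+\epsilon_n)/d}$, then \eqref{eq:signal}--\eqref{eq:exact} hold for the posterior means under the Exponential-Inverse-Gamma prior.
\end{corollary}

\section{Final Remarks}\label{sec:final}

The proof shows which features of the prior matter. The polynomial tail keeps the squared shrinkage below $2\log(\tau_n^{-a})(1+o(1))$ at every observation. The risk at zero is controlled by the prior moment $E(1-\kappa_i)^2$, which is of order $\tau_n^a$, up to a logarithm, when $a\le2$. Choosing $\tau_n^a$ slightly below $q_n/n$ therefore gives the minimax error. For $a>2$ the risk at zero is still at least of order $\tau_n^2$, and this choice no longer works. The results of \citet{QG} on posterior contraction and credible sets are not treated here.

\appendix

\section{Lemmas}\label{app:lemmas}

Multiplying observations, means and estimators by $\bS^{-1/2}$ preserves $L_0[q_n]$ and the form of the model, and it turns $\norm{\cdot}_\Sigma$ into the Euclidean norm $\norm{\cdot}$. We therefore take $\bS=\boldsymbol{I}_k$ in both appendices.

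We drop the subscripts $i$ and $n$, and put
\[
\ell=\log(\tau^{-a}).
\]
Throughout, $\tau$ is small enough that $\ell\ge2$ and $1/\tau\ge u_0$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\pi$ and may change between occurrences. A plain $E$ refers to the joint law (i)--(iii), whereas $E_{\bt}$ refers to $\bX\sim N_k(\bt,\boldsymbol{I}_k)$.

Since $\bX\mid\kappa\sim N_k(\bz,\kappa^{-1}\boldsymbol{I}_k)$, the marginal density of $\bX$ is $(2\pi)^{-k/2}F(\norm{\bx}^2)$, where
\[
F(s)=E\big[\kappa^{k/2}e^{-\kappa s/2}\big].
\]
For $g\ge0$ and $s=\norm{\bx}^2$, Bayes' formula reads
\begin{equation}\label{eq:bayes}
E(g(\kappa)\mid\bx)=E\big[g(\kappa)\,\kappa^{k/2}e^{-\kappa s/2}\big]\big/F(s).
\end{equation}

\subsection{A Lemma for the Non-Zero Means}

\begin{lemma}\label{lem:signal}
Under (A), for every $a>0$ and every $\bx\in\mathbb{R}^k$,
\[
\norm{\bx-\hbt(\bx)}^2\le2\ell+C\log\ell .
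\]
\end{lemma}

\begin{proof}
The prior density of $\kappa$ is $K\tau^at^{a-1}(1-t)^{-a-1}L\big(\frac{1-t}{t\tau}\big)$. By (A), it lies between $c\tau^at^{a-1}$ and $Ct^{a-1}$ for $0<t\le1/2$. Hence, with $b=a+k/2$,
\begin{align*}
F(s)&\le e^{-s/4}+C\int_0^\infty t^{b-1}e^{-ts/2}\,dt\le Cs^{-b} &&(s>0),\\
F(s)&\ge c\tau^a\int_0^{1/s}t^{b-1}e^{-ts/2}\,dt\ge c\tau^as^{-b} &&(s\ge2).
\end{align*}

Let $s=\norm{\bx}^2$. Then $\norm{\bx-\hbt(\bx)}^2=s\{E(\kappa\mid\bx)\}^2\le sE(\kappa\mid\bx)\le s$, so we may assume $s\ge2$. For $0<\delta<1$, Jensen's inequality and \eqref{eq:bayes} give
\[
\frac{1-\delta}{2}\,sE(\kappa\mid\bx)
\le\log E\big(e^{(1-\delta)\kappa s/2}\mid\bx\big)
=\log\frac{F(\delta s)}{F(s)}
\le\ell+b\log\frac1\delta+C .
\]
Taking $\delta=1/\ell$ proves the lemma.
\end{proof}

\subsection{A Lemma for the Zero Means}

\begin{lemma}\label{lem:null}
Under (A), if $0<a\le2$, then $E_{\bz}\norm{\hbt}^2\le C\tau^a\ell^2$.
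\end{lemma}

\begin{proof}
Since $(1+\lambda^2)^{-1}\le\kappa\le1$, we have $F(s)\ge ce^{-s/2}$. Thus the $N_k(\bz,\boldsymbol{I}_k)$ density is at most $C$ times the marginal density. With $h=E(1-\kappa\mid\bX)$, the conditional Jensen inequality gives
\[
E_{\bz}h^2\le C\,Eh^2\le C\,E(1-\kappa)^2 .
\]
Let $r=a(1-1/\ell)$, so that $0<r<2$ and $\tau^r=e\tau^a$. As $1-\kappa\le\min(1,\tau\lambda^2)$,
\[
E(1-\kappa)^2\le E(\tau\lambda^2)^r
\le\tau^r\Big(1+KM\int_1^\infty u^{r-a-1}\,du\Big)
=e\tau^a\Big(1+\frac{KM\ell}{a}\Big).
\]
So $E_{\bz}h^2\le C\tau^a\ell$. Finally, $0\le h\le1$ and $y_+\le4e^{y/4}$ imply
\[
\norm{\hbt}^2=h^2\norm{\bX}^2\le4\ell h^2+\big(\norm{\bX}^2-4\ell\big)_+
\le4\ell h^2+4\tau^ae^{\norm{\bX}^2/4}.
\]
Take expectations and use $E_{\bz}e^{\norm{\bX}^2/4}=2^{k/2}$.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:proofs}

Write $H_n=\log(n/q_n)$, which tends to infinity.

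\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound follows from \eqref{eq:signal} and \eqref{eq:null} for the horseshoe prior. These are proved below from the two lemmas alone, so only the lower bound is needed here.

Fix $0<\gamma<\gamma'<1$, and set
\[
N=\lfloor n/q_n\rfloor,\qquad \mu=\gamma\sqrt{2\log N},\qquad t=\gamma'\sqrt{2\log N}.
\]
Take $q_n$ disjoint blocks of $N$ indices. Independently in each block, choose an index $J$ uniformly and put $\bt_J=\mu\boldsymbol{e}_1$, where $\boldsymbol{e}_1$ is the first unit vector. Set all other means to zero. This prior is supported on $L_0[q_n]$, so the minimax risk is at least $q_n$ times the Bayes risk of one block.

Label a block $1,\dots,N$, and let $Y_j$ be the first coordinate of $\bX_j$. The Bayes estimator of $\bt_j$ is $\mu w_j\boldsymbol{e}_1$, where $w_j=e^{\mu Y_j}/\sum_{l=1}^Ne^{\mu Y_l}$. By symmetry, the Bayes risk of the block is at least $\mu^2$ times the expectation of $(1-w_1)^2$ given $J=1$.

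Given $J=1$, we have $P(Y_1>t-1)\to0$, because $t-\mu\to\infty$. The standard normal tail satisfies $1-\Phi(t)=N^{-\gamma'^2+o(1)}$, so also
\[
P\Big(\max_{j\ge2}Y_j\le t\Big)\le\exp\{-(N-1)(1-\Phi(t))\}\to0 .
\]
Outside these two events, $w_1\le e^{-\mu}\to0$. The minimax risk is therefore at least $q_n\mu^2(1-o(1))=2\gamma^2q_nH_n(1-o(1))$. Let $\gamma\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:tau}, $\ell=(1+\epsilon_n)H_n\sim H_n$. For every $\bt\in\mathbb{R}^k$, Minkowski's inequality, $E_{\bt}\norm{\bX-\bt}^2=k$ and Lemma \ref{lem:signal} give
\[
E_{\bt}\norm{\hbt-\bt}^2\le\Big(\sqrt{k}+\sqrt{2\ell+C\log\ell}\,\Big)^2=2H_n(1+o(1)).
\]
This bound does not depend on $\bt$, and at most $q_n$ means are non-zero, so \eqref{eq:signal} follows.

If $a\le2$, Lemma \ref{lem:null} bounds the total risk of the zero means by
\[
Cn\tau_n^a\ell^2=Cq_n\,e^{-H_n/\log H_n}\,\ell^2=o(q_n),
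\]
which proves \eqref{eq:null}. Together, \eqref{eq:signal} and \eqref{eq:null} bound the upper limit in \eqref{eq:exact} by $1$. The lower bound in Theorem \ref{thm:minimax} shows that the lower limit is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We have $F\le1$, $1-\kappa=\tau\lambda^2\kappa$ and $(1+\lambda^2)^{-1}\le\kappa\le1$. By \eqref{eq:bayes},
\begin{equation}\label{eq:floor}
E(1-\kappa\mid\bx)\ge\tau e^{-\norm{\bx}^2/2}\,E\big[\lambda^2(1+\lambda^2)^{-k/2-1}\big]
=c\tau e^{-\norm{\bx}^2/2}.
\end{equation}
Hence $E_{\bz}\norm{\hbt}^2\ge c\tau^2$, and the ratio in the theorem is at least
\[
\frac{cn\tau_n^2}{q_nH_n}
=\frac{c}{H_n}\exp\Big\{\Big(1-\frac{2(1+\epsilon_n)}{a}\Big)H_n\Big\}.
\]
This tends to infinity when $a>2$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:floor} also locates the discrepancy with \citet{QG}. Their Lemma 1 bounds $E(1-\kappa\mid\bx)$ by a constant times $\tau^ae^{\norm{\bx}^2/2}$ for all $a>0$, and this cannot hold as $\tau\to0$ when $a>1$. Lemma \ref{lem:null} reaches $1<a\le2$ because it keeps the square of this posterior expectation.
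\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
As \citet{QG} observe, the product $\lambda_i^2\tau_i$ has density at $v$ proportional to
\[
\int_0^\infty t^{-d-2}e^{-(v+c_n)/(2t)}\,dt\ \propto\ (v+c_n)^{-d-1}.
\]
So $\lambda_i^2\tau_i/c_n$ has the density $d(1+u)^{-d-1}$, which does not depend on $n$. This is (iii) with $a=d$ and $L(u)=\{u/(1+u)\}^{d+1}$, and (A) holds. Apply Theorem \ref{thm:main} with $c_n$ as the tuning parameter.
\end{proof}

\end{document}
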